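# The Limits of Bootstrap Approximation for Nearest Neighbor Regression Estimates with Small or Vanishing Noise

Claude

*Autonomous unpublished manuscript*

We study Efron's bootstrap for the stochastic error of the Yang–Stute nearest neighbor estimate, with a smooth kernel and bandwidths $a_n\to0$, $na_n\to\infty$. The design distribution function $F$ is continuous and $\mathbb EY^4<\infty$, but the conditional variance may be small or zero. We bound the bootstrap error for finite $n$ at arbitrary points, including the boundary. Over classes with a monotone regression function $m$ and a bounded conditional moment of order $p\ge4$, the bootstrap is minimax up to a constant among all estimates of the error distribution. For a fixed distribution, it is strongly consistent at almost every point where $m\circ F^{-1}$ has a nonzero derivative, provided $\liminf na_n^5>0$. If $\liminf na_n^5=0$, every method fails for some distribution with $m(x)=x$, on a set of measure arbitrarily close to one.

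*Key words and phrases:* nearest neighbor estimates, bootstrap, degenerate variance, boundary effects, minimax lower bound.

## 1. INTRODUCTION AND MAIN RESULTS

Let $Z_i=(X_i,Y_i)$, $1\le i\le n$, be independent copies of a vector $(X,Y)$ with law $H$. We assume throughout that $\mathbb EY^4<\infty$ and that the law $\mu$ of $X$ has a continuous distribution function (d.f.) $F$. Put
$$m(x)=\mathbb E(Y\mid X=x),\qquad g=m\circ F^{-1},\qquad \sigma^2(u)=\operatorname{Var}(Y\mid F(X)=u).$$
The kernel $K$ is an even, twice continuously differentiable probability density which vanishes off $[-1,1]$ and is strictly decreasing on $[0,1]$.

Fix a point $x_0$ and a bandwidth $a=a_n\in(0,1/4]$, and write $u_0=F(x_0)$ and $k=na$. For a law $Q$ in the plane whose first marginal has d.f. $G$, set $t_Q(x)=G(x_0)-G(x)$ and
$$T(Q)=\frac1a\int yK\Big(\frac{t_Q(x)}a\Big)dQ,\qquad f(Q)=\frac1a\int K\Big(\frac{t_Q(x)}a\Big)dQ,\qquad T_0(Q)=\frac{T(Q)}{f(Q)},$$
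with $0/0=0$. If $H_n$ is the empirical law, then $T(H_n)$ is the estimate $m_n(x_0)$ of Yang [15] and Stute [13], and $T_0(H_n)$ is its normalized version $m_{n0}(x_0)$.

Let $\theta$ stand for either $T$ or $T_0$, and let $H_n^*$ be the empirical law of $n$ independent draws from $H_n$. We are concerned with
$$L_n(z)=\mathbb P[\theta(H_n)-\theta(H)\le z],\qquad L_n^*(z)=\mathbb P^*[\theta(H_n^*)-\theta(H_n)\le z],$$
and with the supremum distance $\Delta_n=\|L_n^*-L_n\|$.

Dikta [4] states that $\Delta_n\to0$ almost surely for $\mu$-a.e. $x_0$, when $\theta=T$, $g$ is continuous, and the bandwidths lie in a range which includes $n^{-1/5}$ and $(n\ln n)^{-1/5}$. His proof uses the continuity of Stute's normal limit law, and thus tacitly requires $\sigma(u_0)>0$. His motivation and his simulations, however, point to situations which that limit law describes poorly: points near the boundary, and points where the variance is very small. We ask how far the approximation extends to such situations, and whether another method could go further.

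Among later results, Hall [6] and Hall and Horowitz [7] treat bootstrap intervals for kernel-type regression estimates. Portier [11] proves limit theorems for nearest neighbor empirical processes, and Lin and Han [9] prove bootstrap consistency for matching estimates with a growing number of neighbors. For the sample mean, the rate of the bootstrap is due to Singh [12]. Mammen [10] showed, for triangular arrays of linear statistics, that the bootstrap works exactly when the normal approximation does. Beran [1] proved asymptotic minimaxity of the bootstrap in regular problems. We know of no earlier rates or bandwidth thresholds for the nearest neighbor bootstrap when the variance may degenerate.

Our bound is expressed through the influence function at the given bandwidth. Let $y_Q=0$ if $\theta=T$ and $y_Q=T_0(Q)$ if $\theta=T_0$. With $e(x',x)=1_{\{x\le x_0\}}-1_{\{x\le x'\}}$, put
$$\varphi_Q(x)=\frac1a\int (y'-y_Q)K'\Big(\frac{t_Q(x')}a\Big)e(x',x)\,Q(dx',dy'),$$
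$$\psi_Q(x,y)=(y-y_Q)K\Big(\frac{t_Q(x)}a\Big)+\varphi_Q(x),$$
$$s_Q^2=n\operatorname{Var}_Q\psi_Q,\qquad \kappa_Q=n\,\mathbb E_Q\psi_Q^4/s_Q^4 .$$
For $Q=H$ we write $\psi,s,\kappa$. Finally, let
$$M^2=a^{-1}\,\mathbb E\big[(Y-y_H)^2\,1_{\{|F(X)-u_0|\le3a\}}\big].$$
Unless stated otherwise, $c$ and $C$ denote positive constants depending only on $K$.

**THEOREM 1.** *For all $H,x_0,n,a$ as above with $s>0$,*
$$\mathbb E\Delta_n\le C\,(\kappa^{1/2}+M/s).$$

No smoothness of $m$ is required, and $u_0$ may be any point of $[0,1]$. In regular models the bound does not depend on the location or on the noise level.

**COROLLARY 1.** *Let $Y=g(F(X))+\varsigma(F(X))\varepsilon$, where $g$ and $\varsigma$ are polynomials of degree at most $d$, and $\varepsilon$ is independent of $X$ with mean zero and variance one. Then, for $\theta=T_0$ and every $x_0$,*
$$\mathbb E\Delta_n\le C(K,d)\,(\mathbb E\varepsilon^4)^{1/2}(na)^{-1/2}.$$

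In general the rate $(na)^{-1/2}$ cannot be attained by any method. For $4\le p\le\infty$, $0\le b\le1$ and $0\le v\le1/4$, let $\mathcal H(p,b,v)$ consist of all $H$ such that
$$\mathbb E(|Y|^p\mid X)^{1/p}\le3,\qquad \sigma\ge v,\qquad g(u')-g(u)\ge b(u'-u)\quad(0<u<u'<1).$$
For $p=\infty$, the first condition means $|Y|\le3$, and $p/(p-2)$ means $1$. An *estimate* $\hat L_n$ is any d.f. depending measurably on the sample and on $x_0$.

**THEOREM 2.** *Put*
$$r_n=\min\big\{1,\ (na)^{-1/2}(v+ab)^{-p/(p-2)}\big\}.$$
*There is a constant $k_0=k_0(K)$ such that, for $na\ge k_0$ and every $x_0\in[0,1]$,*
$$c\,r_n\le\inf_{\hat L_n}\ \sup_{\mathcal H(p,b,v)}\mathbb E\|\hat L_n-L_n\|\le\sup_{\mathcal H(p,b,v)}\mathbb E\Delta_n\le C\,r_n .$$
*The lower bound already holds on the subclass where $X$ is uniform on $(0,1)$, $m$ is linear, and $\sigma>0$ everywhere.*

**COROLLARY 2.** *Let $a_n\to0$ and $na_n\to\infty$. Then $L_n$ can be estimated consistently, uniformly over $\mathcal H(4,1,0)$, if and only if $na_n^5\to\infty$. For $\mathcal H(\infty,1,0)$ the condition is $na_n^3\to\infty$. In both cases the bootstrap succeeds whenever any method does.*

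The next theorem returns to the setting of [4], with one fixed $H$ and almost every $x_0$.

**THEOREM 3.** *Let $a_n\to0$ and $na_n\to\infty$.*

(i) *Suppose $\liminf na_n^5>0$. Then $\Delta_n\to0$ with probability one for $\mu$-a.e. $x_0$ with the following property: $g$ is bounded near $u_0$, and either $\sigma(u_0)>0$ or $g'(u_0)$ exists and is nonzero.*

(ii) *Suppose $\liminf na_n^5=0$. For every sequence of estimates $\hat L_n$ and every $\eta\in(0,1)$, there is an $H$ with $X$ uniform on $(0,1)$, $m(x)=x$ and $\mathbb E(Y^4\mid X)\le16$ such that*
$$\mu\big\{x_0:\ \limsup_{n}\mathbb E\|\hat L_n-L_n\|>0\big\}\ge1-\eta. \tag{1.1}$$

(iii) *Without any condition on $na_n^5$, for every sequence $\hat L_n$ and every $\eta\in(0,1)$, (1.1) holds for some $H$ with $X$ uniform on $(0,1)$, $m\equiv0$ and $|Y|\le1$.*

*Remark 1.* The case $\sigma(u_0)>0$ of (i) is essentially Dikta's theorem. In (ii) we have $\theta(H)=m(x_0)$ for $0<x_0<1$ and large $n$. Hence the Theorem and Corollaries 1 and 2 of [4] are false without the tacit assumption $\sigma(u_0)>0$, even for an exactly linear $m$. A nonzero slope can replace that assumption for $a_n=n^{-1/5}$, but not for $a_n=(n\ln n)^{-1/5}$. Our positive results concern the stochastic error only, and not the bias $\theta(H)-m(x_0)$.

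*Remark 2.* The exponent $5$ has nothing to do with bias here. Without noise, the random positions of the neighbors make the estimate fluctuate on the scale $ak^{-1/2}$. A bounded fourth moment allows about one response of size $k^{1/4}$ per window, and such a response moves the estimate by about $k^{-3/4}$. The ratio of the two scales is $(na^5)^{1/4}$.

## 2. LEMMAS AND PROOFS

We use the following consequence of Chen and Shao [2, Theorem 2.1]. Let $Z_1,\dots,Z_n$ be independent, and let $\xi_i=\xi_i(Z_i)$ be centered with $\sum\mathbb E\xi_i^2=1$. Let $D$ be a function of $Z_1,\dots,Z_n$, and let $D_i$ be such a function which does not involve $Z_i$. Their theorem and the Cauchy–Schwarz inequality give
$$\sup_z\Big|\mathbb P\Big[\sum\xi_i+D\le z\Big]-\Phi(z)\Big|\le6.1\sum\mathbb E|\xi_i|^3+(\mathbb ED^2)^{1/2}+\Big(\sum\mathbb E(D-D_i)^2\Big)^{1/2}. \tag{2.1}$$
We also use the Efron–Stein inequality [5], $\operatorname{Var}D\le\sum\mathbb E(D-D_i)^2$.

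To treat $H$ and $H_n$ together, call $Q$ *admissible* if $\mathbb E_QY^4<\infty$ and its first marginal has no atom larger than $1/n$. Both $H$ and, almost surely, $H_n$ are admissible. Put
$$J_\beta=J_\beta(Q)=\{x:|t_Q(x)|\le\beta a\},\qquad M_Q^2=a^{-1}\mathbb E_Q[(Y-y_Q)^21_{J_2}(X)].$$
Note that $M_H\le M$. Since $s^2\le CkM^2$ (see (2.2)), Theorem 1 is trivial for $k<4$, and we assume $k\ge4$.

The *sides* of $x_0$ are $(-\infty,x_0]$ and $(x_0,\infty)$. For admissible $Q$ we have three elementary facts.

- The interval $J_\beta$ has mass at most $(2\beta+1)a$.
- If a side is not contained in $J_\beta$, then its intersection with $J_\beta$ has mass at least $\beta a-1/n$.
- If $x'\in J_\beta$ and $e(x',x)\ne0$, then $x\in J_\beta$.

It follows that
$$c\le f(Q)\le C,\qquad |\varphi_Q|\le CM_Q1_{J_1},\qquad s_Q^2\le n\mathbb E_Q\psi_Q^2\le CkM_Q^2. \tag{2.2}$$
In particular, terms of order $k^{-1/2}$ can be absorbed into $M_Q/s_Q$.

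Let $\psi_Q^1$ be the function $\psi_Q$ formed with $y-y_Q$ and $y'-y_Q$ replaced by $1$. Then $|\psi^1_Q|\le C1_{J_1}$. In the first two lemmas, $Z_1,\dots,Z_n$ is a sample from $Q$ with empirical law $Q_n$.

**LEMMA 1.** *Let $\theta=T$, let $Q$ be admissible, and suppose that $Y=0$ whenever $X\notin J_3$. Put $\bar M^2=a^{-1}\mathbb E_QY^2$ and*
$$R=k\,(T(Q_n)-T(Q))-\sum_i(\psi_Q(Z_i)-\mathbb E_Q\psi_Q).$$
*There are variables $R_i$, not involving $Z_i$, such that each of*
$$\sum_i\mathbb E(R-R_i)^2,\qquad \mathbb ER^2,\qquad \sum_i\mathbb E(\psi_{Q_n}-\psi_Q)^2(Z_i),\qquad k\,\mathbb E(T(Q_n)-T(Q))^2$$
*is at most $C\bar M^2$.*

*Proof.* Write $t=t_Q$ and $S_i=\sum_je(X_i,X_j)$. Then
$$kT(Q_n)=\sum_iY_iK(S_i/k),\qquad \psi_{Q_n}(Z_1)=Y_1K(S_1/k)+\frac1k\sum_iY_iK'(S_i/k)e(X_i,X_1).$$
Put $S_i'=S_i-e(X_i,X_1)$ and $V_i=1+|S_i'-nt(X_i)|$, and let $N$ count the indices $j\ge2$ with $X_j\in J_3$. Given $Z_i$, the variable $S_i'$ is, up to sign and a bounded term, binomial with success probability $|t(X_i)|$. Hence, on $\{X_i\in J_3\}$,
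$$\mathbb E(V_i^4\mid Z_i)\le Ck^2,\qquad \mathbb E(N^2\mid Z_i)\le Ck^2. \tag{2.3}$$

Define
$$\rho=kT(Q_n)-\sum_{i\ge2}Y_iK(S_i'/k)-\psi_Q(Z_1).$$
Then $R_1=R-\rho$ does not involve $Z_1$. Since $K$ and $K'$ are Lipschitz, both $|\rho|$ and $|\psi_{Q_n}(Z_1)-\psi_Q(Z_1)|$ are at most
$$\frac{C|Y_1|V_1}k+1_{J_3}(X_1)\,(|I_1|+CI_2),$$
where
$$I_1=\frac1k\sum_{i\ge2}Y_iK'\Big(\frac{t(X_i)}a\Big)e(X_i,X_1)-\varphi_Q(X_1),\qquad I_2=\frac1{k^2}\sum_{i\ge2}|Y_i|V_i .$$

By (2.3), the second moment of $|Y_1|V_1/k$ is at most $Ca\bar M^2/k=C\bar M^2/n$. Given $X_1$, the term $I_1$ has mean $-\varphi_Q(X_1)/n$ and variance at most $C\bar M^2/k$. The term $I_2$ is independent of $X_1$, and by Cauchy–Schwarz and (2.3),
$$\mathbb EI_2^2\le k^{-4}\sum_{i\ge2}\mathbb E(Y_i^2NV_i^2)\le C\bar M^2/k.$$
As $\mathbb P(X_1\in J_3)\le7a$, the common upper bound has second moment at most $C\bar M^2/n$. By symmetry in the indices, this proves the first and third assertions.

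Next, given $Z_1$ with $X_1\in J_3$, the difference $S_1-nt(X_1)$ has mean at most $2$ in absolute value and second moment at most $Ck$. A second order Taylor expansion therefore gives
$$|\mathbb ER|=n\,\big|\mathbb E\,Y_1[K(S_1/k)-K(t(X_1)/a)]\big|\le Ca^{-1}\mathbb E_Q|Y|\le C\bar M.$$
The Efron–Stein inequality now yields the second assertion. The fourth follows from the second and (2.2). ∎

**LEMMA 2.** *Let $Q$ be admissible with $s_Q>0$. Put $\gamma_Q=1$ if $\theta=T$ and $\gamma_Q=1/f(Q)$ if $\theta=T_0$. Then*
$$\sup_z\big|\mathbb P[k(\theta(Q_n)-\theta(Q))\le z\gamma_Qs_Q]-\Phi(z)\big|\le C(\kappa_Q^{1/2}+M_Q/s_Q).$$

*Proof.* First let $\theta=T$. Replacing $Y$ by $Y1_{J_2}(X)$ changes neither $T(Q)$ nor the values of $\psi_Q$. It changes $T(Q_n)$ only if, for some side not contained in $J_2$, fewer than $k$ observations fall in its intersection with $J_2$. That intersection has mass at least $7a/4$, so this event has probability at most $C/k$.

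After this replacement, apply (2.1) with $\xi_i=(\psi_Q(Z_i)-\mathbb E_Q\psi_Q)/s_Q$ and $D=R/s_Q$. The assertion follows from Lemma 1 and
$$\sum\mathbb E|\xi_i|^3\le\Big(\sum\mathbb E\xi_i^4\Big)^{1/2}\le4\kappa_Q^{1/2}.$$

Now let $\theta=T_0$. Lemma 1 for the response $1_{J_3}(X)$, together with Chebyshev's inequality, gives for every admissible $Q$
$$\mathbb P[f(Q_n)=0]\le C/k. \tag{2.4}$$
Put $h=zs_Q/(kf(Q))$. Let $Q^h$ and $Q_n^h$ arise from $Q$ and $Q_n$ by subtracting $y_Q+h$ from the response. Then $kT(Q^h)=-zs_Q$. On $\{f(Q_n)>0\}$, therefore,
$$T_0(Q_n)-T_0(Q)\le h\iff T(Q_n^h)\le0\iff k(T(Q_n^h)-T(Q^h))\le zs_Q.$$

The influence function of $T$ at $Q^h$ is $\psi_Q-h\psi_Q^1$, expressed in the original variables. Denote the associated quantities by $s_h,\kappa_h,M_h$. We have
$$|s_h-s_Q|\le C|h|k^{1/2}\le C|z|k^{-1/2}s_Q.$$
Let $|z|\le c_1k^{1/2}$, with $c_1=c_1(K)$ small. Then $s_Q/2\le s_h\le2s_Q$ and $|h|\le Cs_Qk^{-1/2}\le CM_Q$. Hence $M_h\le CM_Q$ and $\kappa_h\le C(\kappa_Q+1/k)$.

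By the first part, the probability in question is within the asserted bound of $\Phi(zs_Q/s_h)$. Moreover,
$$|\Phi(zs_Q/s_h)-\Phi(z)|\le Ck^{-1/2}z^2e^{-z^2/8}\le Ck^{-1/2}.$$
The range $|z|>c_1k^{1/2}$ follows by monotonicity, since $\Phi(-c_1k^{1/2})\le Ck^{-1/2}$. ∎

From now on the sample comes from $H$. Put
$$\tilde s^2=n\operatorname{Var}_{H_n}\psi,\qquad \tilde\kappa=s^{-4}\sum_i\psi(Z_i)^4,\qquad W^2=\sum_i(\psi_{H_n}-\psi)^2(Z_i),$$
$$\Gamma_n=|\tilde s^2/s^2-1|+\tilde\kappa^{1/2}+(W+M_{H_n})/s+|f(H_n)-f(H)|.$$

**LEMMA 3.** *If $s>0$, then almost surely $\Delta_n\le C(\kappa^{1/2}+M/s+\Gamma_n)$.*

*Proof.* We may assume $\Gamma_n\le1/4$. Since $|s_{H_n}-\tilde s|\le W$, we have $|s_{H_n}/s-1|\le\Gamma_n$. Minkowski's inequality gives $\kappa_{H_n}^{1/2}\le C(\tilde\kappa^{1/2}+W^2/s^2)$.

Apply Lemma 2 to $H$ and to $H_n$. By (2.2), the ratio $\lambda$ of the two normal scales satisfies $|\lambda-1|\le C\Gamma_n$. Finally, $\sup_z|\Phi(\lambda z)-\Phi(z)|\le C|\lambda-1|$. ∎

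Passing from $X$ to $F(X)$ almost surely preserves all ranks. So we may, and from now on do, take $X$ uniform on $(0,1)$ and $x_0=u_0\in[0,1]$. Write $\epsilon=Y-g(X)$ and $K_a(x)=K((x-u_0)/a)$.

**LEMMA 4.** *We have $\psi(X,Y)=\epsilon K_a(X)+\chi(X)$, where $\chi$ vanishes off $[u_0-a,u_0+a]$, depends on $H$ only through $g$, and satisfies $|\chi|\le C\sup_{|u-u_0|\le a}|g(u)-y_H|$. Moreover,*
$$(1-2a)\,n\mathbb E\psi^2\le s^2\le n\mathbb E\psi^2=n\mathbb E\epsilon^2K_a^2(X)+n\mathbb E\chi^2(X). \tag{2.5}$$
*Choose the sign so that $u_0\pm a\in[0,1]$. Then, for $0<w<1$,*
$$\chi(u_0\pm aw)=\int_w^1[g(u_0\pm aw)-g(u_0\pm aw')]\,|K'(w')|\,dw', \tag{2.6}$$
*and*
$$s^2\ge\frac k2\int_0^1\big[\sigma^2(u_0\pm aw)K^2(w)+\chi^2(u_0\pm aw)\big]\,dw. \tag{2.7}$$

*Proof.* Take $\chi=(g-y_H)K_a+\varphi_H$. Since $\psi$ vanishes off a set of probability at most $2a$, we have $(\mathbb E\psi)^2\le2a\mathbb E\psi^2$. This gives (2.5) and (2.7). On the chosen side,
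$$\varphi_H(u_0\pm aw)=-\int_w^1(g(u_0\pm aw')-y_H)|K'(w')|\,dw'.$$
Since $K(w)=\int_w^1|K'|$, (2.6) follows. ∎

The almost sure statement needs a strong law with a relative error, valid even where the local variance tends to zero. We use Etemadi's familiar device of interpolating monotone sums along geometric sequences, here in two parameters.

**LEMMA 5.** *Put*
$$D_n(r)=\sum_{i\le n}\epsilon_i^21_{\{|X_i-u_0|\le r\}},\qquad \nu(r)=\mathbb ED_1(r),\qquad h(r)=\nu(r)+r^3.$$
*For Lebesgue-a.e. $u_0$, with probability one,*
$$\sup_{r:\,h(r)\le1}\ \frac{|D_n(r)-n\nu(r)|}{nh(r)+n^{2/5}}\to0 .$$

*Proof.* Fix rationals $\lambda\in(1,2)$ and $\delta\in(0,1)$. Constants $C'$ may depend on them. The function $h$ is continuous and strictly increasing. Let $n_j=\lceil\lambda^j\rceil$ and define $r_l$ by $h(r_l)=\lambda^{-l}$, so that $r_l\le\lambda^{-l/3}$. Consider the pairs of integers $j,l\ge0$ with
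$$\lambda^{-l}\ge\delta\lambda^{-3j/5}. \tag{2.8}$$
Let $p_{jl}(u_0)$ be the probability that $|D_{n_j}(r_l)-n_j\nu(r_l)|>\delta\lambda^{j-l}$.

Put $\zeta=\lambda^{l-j}\epsilon^21_{\{|X-u_0|\le r_l\}}$ and $\zeta'=\zeta1_{\{\zeta\le1\}}$. Since $n_j\mathbb E\zeta\le2$, Cauchy–Schwarz gives
$$(n_j\mathbb E\zeta'^2)^2\le2n_j\mathbb E\zeta'^3.$$
Thus the centered sum of $n_j$ copies of $\zeta'$ has fourth moment at most $Cn_j\mathbb E\zeta'^3$. Bounding the centered sum of the copies of $\zeta-\zeta'$ by its first absolute moment, we obtain
$$p_{jl}(u_0)\le C'\lambda^j\,\mathbb E\min(\zeta,\zeta^3).$$

Write $i=j-l$. Integration over $u_0$, using $r_l\le\lambda^{-l/3}$, gives
$$\int_0^1p_{jl}(u_0)\,du_0\le C'\lambda^{i+2l/3}\,\mathbb E\min(\epsilon^2\lambda^{-i},\epsilon^6\lambda^{-3i}).$$
Condition (2.8) says that $\lambda^{2l/3}\le\delta^{-5/3}\lambda^i$. Summing first over $l$ for fixed $i$, we find
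$$\sum_{j,l}\int_0^1p_{jl}(u_0)\,du_0\le C'\,\mathbb E\sum_{i\in\mathbb Z}\min(\epsilon^2\lambda^{i},\epsilon^6\lambda^{-i})\le C'\,\mathbb E\epsilon^4<\infty.$$
So for a.e. $u_0$, almost surely only finitely many of these deviations occur.

Let $n_j\le n\le n_{j+1}$ with $j$ large, and let $l_j$ be the largest $l$ satisfying (2.8). If $r_{l+1}\le r\le r_l$ with $l<l_j$, then
$$D_{n_j}(r_{l+1})\le D_n(r)\le D_{n_{j+1}}(r_l).$$
Since $\nu(r_l)-\nu(r_{l+1})\le\lambda^{-l}-\lambda^{-l-1}$, this implies
$$|D_n(r)-n\nu(r)|\le C(\lambda-1+\delta)\,nh(r).$$
If $r\le r_{l_j}$, then comparison with the pair $(j+1,l_j)$ shows that $D_n(r)$ and $n\nu(r)$ are both at most $C\delta n^{2/5}$. The constants $C$ here are absolute. Let $\lambda\downarrow1$ and $\delta\downarrow0$. ∎

We now turn to the main results.

*Proof of Theorem 1.* Let $\Omega_n$ be the event that every observation in $J_2(H_n)$ lies in $J_3=J_3(H)$. Chebyshev's inequality, applied to the counts in the two halves of $J_3$, gives $\mathbb P(\Omega_n^c)\le C/k$. By Lemma 3, it suffices to bound $\mathbb E\Gamma_n1_{\Omega_n}$. For $\theta=T_0$, all quantities in that lemma's bound are invariant under shifts of $Y$, so we may assume $y_H=0$.

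Clearly $\mathbb E\tilde\kappa^{1/2}\le\kappa^{1/2}$ and $\mathbb E|\tilde s^2/s^2-1|\le4\kappa^{1/2}+1/n$.

On $\Omega_n$, the remaining terms involve only observations in $J_3$. Lemma 1, applied to the responses $1_{J_3}(X)$ and $Y1_{J_3}(X)$, and (2.2) give
$$\mathbb E(f(H_n)-f(H))^21_{\Omega_n}\le C/k,\qquad \mathbb E\,y_{H_n}^21_{\Omega_n}\le CM^2/k.$$
Centering at $y_{H_n}$ adds $-y_{H_n}\psi^1_{H_n}$ to the influence function of $T$ at $H_n$. This changes $W$ by at most $Ck^{1/2}|y_{H_n}|$. So Lemma 1 also gives $\mathbb EW^21_{\Omega_n}\le CM^2$. Finally, on $\Omega_n$,
$$M_{H_n}^2\le2k^{-1}\sum_iY_i^21_{J_3}(X_i)+Cy_{H_n}^2,$$
whence $\mathbb EM_{H_n}^21_{\Omega_n}\le CM^2$. ∎

*Proof of Corollary 1.* Let
$$\lambda=\sup_{|w|\le3}\big(|g(u_0+aw)-g(u_0)|+|\varsigma(u_0+aw)|\big).$$
If $\lambda=0$, then $Y$ is constant and (2.4) gives the assertion. Otherwise, $|y_H-g(u_0)|\le\lambda$ implies $M\le C\lambda$ and $n\mathbb E\psi^4\le Ck\lambda^4\mathbb E\varepsilon^4$.

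The integral in (2.7) is a fixed quadratic form in the pair of polynomials $g(u_0\pm a\,\cdot)-g(u_0)$ and $\varsigma(u_0\pm a\,\cdot)$. It is positive definite, because the derivative of (2.6) in $w$ is $\pm ag'(u_0\pm aw)K(w)$. Equivalence of norms in finite dimension gives $s^2\ge c(K,d)k\lambda^2$. Now apply Theorem 1. ∎

*Proof of Theorem 2.* Put $\tau=v+ab\le1/2$.

For the upper bound we may assume $\tau>0$. By (2.6), $|\chi(u_0\pm aw)|\ge ab\int_w^1K$, so (2.7) gives $s^2\ge ck\tau^2$. Also $M\le C$, and for finite $p$ we have $n\mathbb E|\psi|^p\le C^pk$. By Hölder's inequality and (2.5),
$$\kappa\le s^{-4}(2s^2)^{(p-4)/(p-2)}(C^pk)^{2/(p-2)}\le Ck^{-1}\tau^{-2p/(p-2)}.$$
For $p=\infty$ the final bound follows from $|\psi|\le C$. Since $M/s\le Ck^{-1/2}\tau^{-1}$, Theorem 1 gives the upper bound.

For the lower bound we use a two-point argument; cf. Leeb and Pötscher [8] for arguments of this type for sampling distributions. Let $N_0\ge1$ be a constant to be chosen, let $k\ge k_0=\max(4,2N_0)$, and put
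$$q=\max\{N_0/k,\ \tau^{2p/(p-2)}\}\le\tfrac12,\qquad B=q^{-1/p},\qquad \delta=(N_0/(kq))^{1/2}\in[r_n,1].$$
Let $X$ be uniform and $Y=b(X-x_0)+\epsilon$. Under $H^0$, the error $\epsilon$ is independent of $X$, takes each of the values $\pm B$ with probability $q/2$, and is zero otherwise. Under $H^1$, replace $q$ by $q(1+\delta)$ when $|X-x_0|\le a$. Since $qB^2\ge\tau^2$, both laws belong to the stated subclass of $\mathcal H(p,b,v)$.

The two laws have the same $\gamma_H$ and the same $\chi$, and $|\chi|\le Cab\le Cq^{1/2}B$. By Lemma 4, their values $s_0,s_1$ of $s$ satisfy
$$ckqB^2\le s_0^2\le CkqB^2,\qquad s_1^2-s_0^2=\delta qB^2\,n\mathbb EK_a^2(X).$$
Thus $c\delta\le s_1^2/s_0^2-1\le\delta$, and the two approximating normal laws in Lemma 2 are at distance at least $c\delta$.

Under either law, $|\psi|\le CB$ and $M\le CB$. Each error in Lemma 2 is therefore at most $C(kq)^{-1/2}=C\delta N_0^{-1/2}$. None of these constants depends on $N_0$. Choosing $N_0$ large, we get $\|L_n^0-L_n^1\|\ge c\delta$.

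The chi-square divergence for one observation is at most $2aq\delta^2/(1-q)$. So the Kullback–Leibler divergence between the sample laws $P_1,P_0$ is at most $4N_0$. The inequality $\int\min(dP_0,dP_1)\ge\frac12e^{-\mathrm{KL}}$ [14, Lemma 2.6] yields
$$\mathbb E_0\|\hat L_n-L_n^0\|+\mathbb E_1\|\hat L_n-L_n^1\|\ge\tfrac12e^{-4N_0}\|L_n^0-L_n^1\|\ge c\,r_n.\qquad∎$$

*Proof of Corollary 2.* For $b=1$ and $v=0$, we have $r_n=\min\{1,(na_n^5)^{-1/2}\}$ if $p=4$, and $r_n=\min\{1,(na_n^3)^{-1/2}\}$ if $p=\infty$. ∎

*Proof of Theorem 3(i).* Here constants may depend on $H$, $u_0$ and $(a_n)$, and $n$ is large. Discarding a null set, we assume that $0<u_0<1$, that Lemma 5 holds at $u_0$, and that $u_0$ is a Lebesgue point of $\sigma^2$ and of $\mu_4(u)=\mathbb E(\epsilon^4\mid X=u)$. We also assume that $\mu_4(u_0)=0$ if $\sigma(u_0)=0$. Then $y_H$, $\chi$ and $M$ are bounded uniformly in $n$.

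If $\sigma(u_0)>0$, then (2.7) gives $s^2\ge ck$. If $g'(u_0)\neq0$, then (2.6) gives $\chi(u_0+aw)=-ag'(u_0)\int_w^1K+o(a)$ uniformly in $w$. In both cases,
$$s^2\ge c\,na^3\ge c\,n^{2/5}. \tag{2.9}$$
In particular $M/s\to0$. Furthermore,
$$n\mathbb E\psi^4\le Ck(\mu_4(u_0)+o(1))+Cs^2.$$
If $\sigma(u_0)>0$, this gives $\kappa\to0$ at once. If $\sigma(u_0)=0$, it does so because $s^4\ge ck\cdot na^5\ge ck$. By Lemma 3, it remains to show that $\Gamma_n\to0$ almost surely. All order statements below hold almost surely.

*The terms $\tilde s$ and $\tilde\kappa$.* We have
$$\sum_i\epsilon_i^2K_a^2(X_i)=\int_0^1D_n(aw)\,d(-K^2)(w).$$
By Lemma 5, (2.5) and (2.9), this sum differs from its mean by $o(s^2)$.

Since $\nu$ is continuous, Lemma 5 also shows that the jump of $D_n$ at $r\le a$ is $o(n\nu(r)+na^3)$, uniformly in $r$. As $\nu(r)K^2(r/a)\le\mathbb E\epsilon^2K_a^2(X)$, it follows that $\max_i\psi(Z_i)^2=o(s^2)$.

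The fourth moment assumption implies that $\max_{i\le n}(|Y_i|+|\epsilon_i|)\le n^{1/4}$ eventually. Truncation at this level changes the expectations of the sums below by $O(n^{1/4})$. The summands of
$$\sum_i[2\epsilon_iK_a(X_i)\chi(X_i)+\chi^2(X_i)]$$
have total second moment $O(s^2)$, and are $O(n^{1/4})$ after truncation. By Bernstein's inequality and the Borel–Cantelli lemma, this sum differs from its mean by
$$O\big(s(\ln n)^{1/2}+n^{1/4}\ln n\big)=o(s^2).$$
With (2.5), we obtain $\sum\psi(Z_i)^2/s^2\to1$, and hence $\tilde\kappa\to0$. Only $o(n)$ of the $\psi(Z_i)$ are nonzero, so $(\sum\psi(Z_i))^2/n=o(s^2)$. Thus $\tilde s^2/s^2\to1$.

*The remaining terms.* Let $b_n$ be uniformly bounded deterministic functions vanishing off $J_3$, and let $Y'$ be $1$, $Y$ or $|Y|$. Put $d_n=(\ln n/k)^{1/2}$. Uniformly over intervals $I$,
$$\frac1k\sum_i\big[Y_i'b_n(X_i)1_I(X_i)-\mathbb EY'b_n(X)1_I(X)\big]=O(d_n). \tag{2.10}$$
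For intervals with endpoints in $n^{-1}\mathbb Z$, this follows from the same truncation and Bernstein's inequality, since the total variance is $O(k)$ and $n^{1/4}\ln n=o(k^{1/2})$. Each cell of this grid contains $O(\ln n)$ observations, and by Hölder's inequality it contributes $O(n^{1/4})$ to the expected sum. This gives (2.10) for all $I$.

Taking $Y'=1$, we see that $|t_{H_n}-t_H|/a=O(d_n)$ uniformly on $J_3$, and that $\Omega_n$ occurs eventually. Taking $Y'=|Y|$, we see that $k^{-1}\sum|Y_i|1_{J_3}(X_i)=O(1)$.

Now use that $K$ and $K'$ are Lipschitz, and that $e(\cdot,x)$ is the indicator of a half-line up to sign. By (2.10), each of $f(H_n)-f(H)$, $y_{H_n}-y_H$ and $\|\varphi_{H_n}-\varphi_H\|$ is $O(d_n)$. The ordinary strong law then gives
$$W^2=O\Big(d_n^2\sum_i(1+Y_i^2)\Big)=O(a^{-1}\ln n),\qquad M_{H_n}^2=O(a^{-1}).$$
Both are $o(s^2)$ by (2.9), because $na^4\ge cn^{1/5}$. ∎

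*Proof of Theorem 3(ii) and (iii).* Put $b=1$ in case (ii) and $b=0$ in case (iii). We construct a family of laws indexed by coin tosses and select one member by averaging, as in the slow convergence results of Devroye [3].

*Construction.* Fix an integer $\Lambda\ge24/\eta$ and put $\eta_l=2^{-l-3}\eta$. We choose $1=n_0<n_1<\cdots$ inductively. At level $l\ge1$, write $n=n_l$, $a=a_n$, $k=na$, and set
$$A_l=[0,1]\cap\bigcup_{j\ge0}[ja,(j+\eta_l)a],\qquad q_l=\frac1{k\eta_l}.$$
Let $B_l=2^{-l}q_l^{-1/4}$ in case (ii) and $B_l=2^{-l}$ in case (iii). We require:

(a) $n\ge2\Lambda$, $\Lambda a\le\eta/4$, and $q_l\le2^{-l}/n_{l-1}$;

(b) the $3a$-neighborhood of $A_1\cup\dots\cup A_{l-1}$ has measure at most $\eta/2$;

(c) in case (ii), $B_l\ge l(1+k^{1/2}a)$.

Conditions (a) and (b) hold for all large $n$, since the $A_j$ are finite unions of intervals of total measure at most $\eta/4$. Condition (c) can be met because $k^{1/2}a=k^{1/4}(na^5)^{1/4}$ and $\liminf na_n^5=0$.

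The *cells* of level $l$ are the intervals $(j\Lambda a,(j+1)\Lambda a]$ contained in $[0,1]$. Attach a value $\omega_{l,I}\in\{0,1\}$ to each cell $I$ of each level $l$. Under $H_\omega$, let $X$ be uniform and
$$Y=bX+\sum_l\epsilon^{(l)},$$
where the $\epsilon^{(l)}$ are independent given $X$. If $X\in A_l\cap I$ for a cell $I$ of level $l$ with $\omega_{l,I}=1$, then $\epsilon^{(l)}$ takes each of the values $\pm B_l$ with probability $q_l/2$. In all other cases it is zero.

Then $m(x)=bx$. By Minkowski's inequality, $\mathbb E(Y^4\mid X)\le16$ in case (ii). In case (iii), $|Y|\le1$.

Call $x_0$ *good at level $l$* if $J_3=[x_0-3a,x_0+3a]$ lies in one cell $I$ of level $l$ and misses $A_1\cup\dots\cup A_{l-1}$. The good points have measure at least
$$1-\eta/2-6/\Lambda-\Lambda a\ge1-\eta.$$
Hence the points which are good at infinitely many levels also have measure at least $1-\eta$. At a good point, $\theta(H_\omega)=bx_0$ for every $\omega$.

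*One level.* Let $x_0$ be good at level $l$. Fix all coordinates of $\omega$ except $\omega_{l,I}$, and mark its two values by superscripts $0$ and $1$. The following estimates, as $l\to\infty$, are uniform in $x_0$ and in the fixed coordinates.

Suppose $\omega_{l,I}=0$. By (a), the probability that the sample contains a nonzero error of a later level is at most $2^{-l}$. Thus, with probability tending to one, all observations with positive weight lie in $J_3$ and satisfy $Y_i=bX_i$. With probability tending to one we also have
$$f(H_n)=k^{-1}\sum_{j\in\mathbb Z}K(j/k)=1+O(1/k).$$
In case (iii) it follows that $\theta(H_n)=0$ with probability tending to one. In case (ii), Lemma 1 for the response $(X-x_0)1_{J_3}(X)$, together with (c), gives
$$k|\theta(H_n)-x_0|=O_P(1+k^{1/2}a)=o_P(B_l).$$

Suppose $\omega_{l,I}=1$. The number of indices $i$ with $|X_i-x_0|\le a/2$ and $\epsilon_i^{(l)}\ne0$ is binomial with parameters $n$ and $q_l\eta_la=1/n$. It is positive with probability at least $1-1/e$. With probability tending to one, all observations with $|X_i-x_0|\le a/2$ satisfy $|t_{H_n}(X_i)|\le3a/4$. They then have weight at least $c_2/k$ in $\theta(H_n)$, for some $c_2=c_2(K)>0$.

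Condition on everything except the sign of the first such error. The two possible values of $k\theta(H_n)$ are at least $2c_2B_l$ apart. Hence, for large $l$,
$$\mathbb P[k|\theta(H_n)-bx_0|\ge c_2B_l]\ge1/4.$$
For $\omega_{l,I}=0$ this probability tends to zero. Consequently $\|L_n^0-L_n^1\|\ge1/10$ for large $l$.

The two samples can be coupled so that they coincide unless an error of level $l$ occurs in $I$. They then coincide with probability at least $(1-\Lambda/n)^n\ge e^{-2\Lambda}$. Write $\rho_l(\omega,x_0)=\mathbb E_\omega\|\hat L_{n_l}-L_{n_l}\|$, and let $\pi_l$ flip the coordinate $\omega_{l,I}$. The triangle inequality gives, for all large good levels $l$ and all $\omega$,
$$\max\{\rho_l(\omega,x_0),\rho_l(\pi_l\omega,x_0)\}\ge\delta_0:=e^{-2\Lambda}/20. \tag{2.11}$$

*Choice of $\omega$.* Let $\Pi$ be the law under which the coordinates of $\omega$ are independent fair coins. Fix a point $x_0$ which is good at infinitely many levels. Let $E_j$ be the set of $\omega$ with $\rho_l(\omega,x_0)<\delta_0$ for all good $l\ge j$.

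By (2.11), $E_j$ and $\pi_lE_j$ are disjoint for all large good $l$. On the other hand, $\pi_l$ preserves $\Pi$, and approximation of $E_j$ by cylinder sets shows that $\Pi(E_j\triangle\pi_lE_j)\to0$. Hence $\Pi(E_j)=0$ for every $j$, and so $\limsup_l\rho_l(\omega,x_0)\ge\delta_0$ for $\Pi$-a.e. $\omega$.

By Fubini's theorem, there is one $\omega$ for which this holds at almost every point that is good at infinitely many levels. The law $H_\omega$ satisfies (1.1). ∎

## 3. SOME EXAMPLES

The simulations in [4] use $X$ uniform on $(-1,1)$, $m(x)=5x^2+7x$, and errors $\varepsilon$ (Model 1) or $(X+1)\varepsilon$ (Model 2). Here $\varepsilon$ is uniform on $(-1/2,1/2)$ and independent of $X$. After rescaling $\varepsilon$, both models fall under Corollary 1 with $d=2$. For kernels as in Section 1 and $\theta=T_0$, therefore,
$$\sup_{-1\le x_0\le1}\mathbb E\Delta_n\le C(na_n)^{-1/2}.$$
The same constant works if the errors are multiplied by any factor, including zero. The kernel used for the table in [4] is not twice differentiable, so this is a statement about the models and not about that table.

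At the endpoint $x_0=-1$ we have $f(H)=1/2$ and $g'(0)=-6$. Let $a_n\to0$ and $na_n\to\infty$. By Lemmas 2 and 4, $m_{n0}(-1)-T_0(H)$ is asymptotically normal in both models. In Model 1 the approximating variance is
$$\frac{1}{6na_n}\int K^2,$$
twice its value at an interior point. In Model 2 the conditional variance vanishes at $-1$, and the approximating variance is
$$\frac{4a_n}{n}\int_0^1\Big[\frac{w^2K^2(w)}3+36\Big(\int_w^1K\Big)^2\Big]dw.$$
This is of smaller order, and its second term comes entirely from the random design. The bootstrap reproduces both laws with expected error $O((na_n)^{-1/2})$.
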